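# Generalized Planning: Exact Abstractions from Composition Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for an infinite class of planning problems can be computed from a finite abstraction if the right trajectory constraints are known. We show how to derive both the abstraction and the constraints for *qualitative classes*. These consist of the finite instances of a domain whose pairs of states fall into finitely many relations with an exact composition table. They cover numerical variables under order comparisons, pointers into finite graphs or databases under quantifier-free conditions, and sets of objects under equality-free first-order conditions. Actions and observations are finite in number, and goals and preconditions are observable.

From the table we build one finite, fully observable problem, subject only to the constraints of qualitative numerical planning, that is solvable if and only if the class has a general policy. Policy existence is EXPTIME-complete when the table is given explicitly. General policies may need unbounded counters, and then no LTL constraint over the observation projection suffices. When the qualitative type of the state is observable, finite memory and a computable ω-regular constraint do suffice.

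## 1 Introduction

A general policy solves every problem in a class, whatever its size [Levesque, 2005; Hu and De Giacomo, 2011; Bonet and Geffner, 2015]. For example, "while some object is dirty, clean a dirty object" works for any finite set of objects. Its correctness rests on the effect of a single action and also on the finiteness of each instance, which no single transition reveals.

Bonet, De Giacomo, Geffner and Rubin [2017] separate these two kinds of information. A non-deterministic abstraction describes the transitions, and a *trajectory constraint* describes what can go on forever. Given a constraint in LTL, a policy can be sought by synthesis. The constraint, however, has to be supplied. Their completeness theorem takes it to be the set of all observation trajectories of the class, for which no finite description is given. They obtain an effective and complete constraint for qualitative numerical problems (QNPs): a variable that is eventually only decreased, and is decreased forever, must reach zero. This leaves open which other classes have a complete abstraction, what constraints they need, and how these can be found.

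We answer these questions for every class whose domain has a finite, exact composition table, a device familiar from qualitative reasoning [Allen, 1983]. The domain need not mention numbers, and the states may be hidden from the policy. We prove the following for these classes.

1. **QNP constraints are always enough.** The table yields a finite, fully observable problem with numerical variables that captures exactly the ways in which a policy can fail on the class (Theorem 10). It is solvable under QNP constraints if and only if the class has a general policy (Theorem 11).
2. **Policy existence is EXPTIME-complete** for explicit tables, with no restriction on the memory of policies (Theorem 12). This is also the complexity of a *single* explicit partially observable problem. Finitely many types of states and transitions, without the table, do not ensure decidability (Theorem 13).
3. **The observation projection has a canonical constraint.** It is ω-regular and computable. It is complete for finite-state policies, and for all policies when the types of states are observable (Theorem 14).
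4. **Constraints are needed only because of orders.** If the table contains no strict order on a type of states, a finite quotient with no constraints is exact (Theorem 15).

We first define qualitative classes and study their long trajectories. We then build the abstraction, use it to compute general policies, and return to the observation projection.

## 2 Framework

The planning model is that of Bonet et al. [2017].

### 2.1 Model

A *partially observable non-deterministic problem* (PONDP) is a tuple $P=\langle S,I,\Omega,Act,T,A,obs,F\rangle$. It has states $S$, initial states $I$, goal states $T$, and finite sets $\Omega$ of observations and $Act$ of actions. In state $s$ the agent observes $obs(s)$ and picks an action $a\in A(s)$. The environment then picks a successor from the non-empty set $F(a,s)$. The problem is *fully observable* (a FONDP) if $obs$ is the identity.

The problems in a *class* $\mathcal P$ share $\Omega$ and $Act$. Goals and preconditions are observable: there are common sets $T_\Omega$ and $A_\omega$ with $T=obs^{-1}(T_\Omega)$ and $A(s)=A_{obs(s)}$. We discard observations that never occur. We also take each $A_\omega$ to be non-empty, giving dead ends an action with no effect.

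### 2.2 Solutions

A *trajectory* is an infinite sequence $\tau=s_0,a_0,s_1,\ldots$ with $s_0\in I$, $a_t\in A(s_t)$ and $s_{t+1}\in F(a_t,s_t)$. Replacing its states by their observations gives $obs(\tau)$. A *failure* is a trajectory with no goal state. We write $\mathrm{Fail}(\mathcal P)$ for the set of sequences $obs(\tau)$ where $\tau$ is a failure of some $P\in\mathcal P$.

A *policy* maps each sequence $\omega_0\cdots\omega_t$ to an action in $A_{\omega_t}$. It is *finite-state* if a finite automaton computes it. A *trajectory constraint* $C$ is a set of infinite observation-action sequences, and $P$ *satisfies* $C$ if $obs(\tau)\in C$ for all its trajectories. A policy *solves* $\mathcal P/C$ if it generates no sequence in $\mathrm{Fail}(\mathcal P)\cap C$. It solves $\mathcal P$, or is a *general policy* for it, if it generates no sequence in $\mathrm{Fail}(\mathcal P)$. The same terms apply to single problems.

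The *observation projection* $P^o$ is the FONDP over $\Omega$ whose initial states, goals and transitions are the images under $obs$ of those of the problems in $\mathcal P$.

We use the theorem of Büchi and Landweber [1969] in the following form.

**Theorem 1.** *Let $P$ be a finite FONDP and $C$ an ω-regular constraint. Either a finite-state policy solves $P/C$, or the environment has a finite-state strategy for picking the initial state and the successors under which every trajectory is a failure in $C$.*

### 2.3 Qualitative Classes

For binary relations $m,m'$ on $S$, the composition $mm'$ contains $(x,y)$ if $(x,z)\in m$ and $(z,y)\in m'$ for some $z$. We write $\mathrm{Id}_Y$ for the identity on $Y\subseteq S$, and $\mathrm{Id}$ for $\mathrm{Id}_S$.

**Definition 2 (Calculus).** A *calculus* on $S$ is a partition of $S\times S$ into finitely many non-empty *basic relations* such that $\mathrm{Id}$, and the composition of any two basic relations, are unions of basic relations. Its *composition table* lists these unions.

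Let $r$ be the number of basic relations and $M$ the set of all their unions. Then $M$ is a monoid under composition, has $2^r$ elements, and is closed under intersection.

A *sort*, or type of states, is a set $Y$ such that $\mathrm{Id}_Y$ is basic. The domain of a basic relation $B$ is a sort. To see this, let $(x,y)\in B$ with $x$ in the sort $Y$. Then $\mathrm{Id}_YB$ is a non-empty member of $M$ inside $B$, so it equals $B$. Moreover, if $B'$ is the basic relation containing $(y,x)$, then $BB'$ meets $\mathrm{Id}_Y$ and so contains it. Hence the domain of $B$ is $Y$. By symmetry, the range of $B$ is also a sort.

**Definition 3 (Qualitative Class).** A *qualitative domain* is a possibly infinite PONDP $D$ with a calculus on its states such that:

1. $I$ is a union of sorts;
2. $obs$ is constant on each sort;
3. each relation $R_a=\{(s,s'):a\in A(s),\ s'\in F(a,s)\}$ belongs to $M$.

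A class $\mathcal P$ is *qualitative*, with domain $D$, if up to isomorphism its members are restrictions of $D$ to finite sets of states, and every finite set of states of $D$ lies in one of these sets.

It follows that

$$\mathrm{Fail}(\mathcal P)=\{obs(\tau):\tau\text{ is a failure of }D\text{ that visits finitely many states}\}.\tag{1}$$

As an input to an algorithm, a qualitative class is given by its table, by $I$, $obs$ and the $R_a$ expressed in terms of the table, and by $T_\Omega$ and the $A_\omega$.

Symmetry is the main source of calculi. If a group of permutations of $S$ has finitely many orbits on $S\times S$, these orbits form a calculus, since the identity and compositions of invariant relations are invariant. Standard homogeneous structures [Hodges, 1993] then give the following classes.

- **Numbers.** A state is a $k$-tuple of non-negative rationals. Transitions are defined by Boolean combinations of comparisons among old values, new values and finitely many constants. An instance allows a finite set of values. The group consists of the order automorphisms that fix the constants. This covers QNP effects over finite ranges, and also effects such as $X'<Y\wedge Y'=X$.
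- **Pointers.** An instance is any finite graph, and a state is a $k$-tuple of its vertices. Transitions are defined by quantifier-free formulas over the old and new tuples. The domain is built on the countable random graph, with its automorphism group. The same works for partial orders, databases over a fixed schema, and every other Fraïssé class in a finite relational signature.
- **Sets of objects.** An instance is any finite non-empty set of objects, and a state interprets $k$ unary predicates. Transitions are defined by first-order sentences without equality over the old and new predicates, such as "some dirty object becomes clean and no clean object becomes dirty". The truth of such a sentence depends only on which Boolean combinations of predicates are non-empty. The domain is built on the countable atomless Boolean algebra, whose finite subalgebras give the instances.

In each case, initial states and observations are defined by formulas of the same kind. Propositional variables can be added, and the three kinds can be combined by taking products. If an action could be left without an outcome in some instance, we give it an extra outcome leading to a goal, which creates no failures.

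**Example.** We use a variant of the tree-chopping problem [Sardiña et al., 2006]. In $P_n$, a trunk has a hidden width $x\in\{0,\ldots,n\}$, initially positive. The action *chop* decreases $x$ by an unknown amount if $x>0$, and otherwise does nothing. The action *push* reaches the absorbing goal $\top$ if $x=0$. Otherwise it lets the trunk grow back to any width in $\{x,\ldots,n\}$. The agent observes only whether the goal holds.

This class is qualitative with $S=\mathbb Q_{\ge0}\cup\{\top\}$. The sorts are $\mathbb Q_{>0}$, $\{0\}$ and $\{\top\}$. The basic relations are $<$, $=$ and $>$ on $\mathbb Q_{>0}$, and the other eight products of two sorts.

The policy "chop once, push, chop twice, push, and so on" solves every $P_n$. No finite-state policy does. Until the goal is reached, the actions of such a policy follow an ultimately periodic sequence, so some $k$ bounds the number of consecutive chops before a push. The policy then fails on $P_{k+1}$. By Theorem 1, no ω-regular constraint $C$ satisfied by all the $P_n$ makes $P^o/C$ solvable. In particular, no LTL constraint does. ∎

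## 3 Long Trajectories in Finite Instances

Composition tells us which pairs of states a sequence of transitions can connect in $D$. By (1), we need to know which pairs remain connected when the sequence is long and few states are available. We show that for certain sequences the table determines this too.

We need Green's relations on the finite monoid $M$. Write $m\preceq m'$ if $m=um'v$ for some $u,v\in M$. Write $m\sim m'$ if $m\preceq m'\preceq m$, and $m\prec m'$ if $m\preceq m'$ and $m\not\sim m'$. Write $m\mathrel{\mathcal R}m'$ if $mM=m'M$, and $m\mathrel{\mathcal L}m'$ if $Mm=Mm'$. An element $e$ is *idempotent* if $ee=e$. The following facts hold in every finite monoid [Pin, 1986; Colcombet, 2011].

- **G1.** If $mm'\sim m$ then $mm'\mathrel{\mathcal R}m$. If $mm'\sim m'$ then $mm'\mathrel{\mathcal L}m'$.
- **G2.** If $m\sim m'\sim mm'$, then $m\mathrel{\mathcal L}f\mathrel{\mathcal R}m'$ for some idempotent $f$, and every element of this $\sim$-class is $\mathcal R$-equivalent to an idempotent.
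- **G3.** If $e$ is idempotent and $e\mathrel{\mathcal R}p$, then $ep=p$. If also $p\mathrel{\mathcal L}f$ with $f$ idempotent, then some $\bar p$ satisfies $p\bar p=e$ and $\bar pp=f$.
- **G4.** If $f$ is idempotent, $g\mathrel{\mathcal R}f$ and $g\mathrel{\mathcal L}f$, then $f$ is a positive power of $g$.

**Definition 4 (Stabilization).** A sequence $m_1,\ldots,m_k$ in $M$, with $k\ge2$, is *smooth* if every $m_i$ is $\sim$-equivalent to the product $m=m_1\cdots m_k$. For each $m$ that is such a product, fix an idempotent $e\mathrel{\mathcal R}m$, taking $e=m$ if $m$ is idempotent. The *stabilization* of $m$ is

$$m^\sharp=e\,(e\cap\mathrm{Id})\,m .$$

Thus $m^\sharp$ keeps the pairs of $m$ that can be connected through a state on which $e$ loops. It belongs to $M$, is contained in $m$, and is computable from the table.

A *path* for a sequence of relations $m_1,\ldots,m_k$ is a sequence of states $s_0,\ldots,s_k$ with $(s_{i-1},s_i)\in m_i$ for all $i$.

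**Lemma 5.** *Let $m_1,\ldots,m_k$ be smooth with product $m$.*

*(a) If a path $s_0,\ldots,s_k$ visits at most $n$ states and $k>n|M|+1$, then $(s_0,s_k)\in m^\sharp$.*

*(b) If $(x,y)\in m^\sharp$, there is a path from $x$ to $y$ inside a finite set $Z(x,y)$ that depends only on $x$ and $y$.*

*(c) Either $m^\sharp=m$ or $m^\sharp\prec m$.*

*Proof.* Every product of consecutive terms lies between $m$ and one of the $m_i$ in the preorder $\preceq$, so it is $\sim$-equivalent to $m$. For $1\le i<k$, let $p_i=m_1\cdots m_i$, and use G2 to choose an idempotent $f_i$ with $m_i\mathrel{\mathcal L}f_i\mathrel{\mathcal R}m_{i+1}$. By G1, $e\mathrel{\mathcal R}p_i\mathrel{\mathcal L}f_i$. Hence G3 gives elements $\bar p_i$ and the equations

$$p_i\bar p_i=e,\qquad \bar p_ip_i=f_i,\qquad em_1=m_1,\qquad f_im_{i+1}=m_{i+1}.$$

(a) By counting, there are $1\le i<j<k$ with $s_i=s_j$ and $f_i=f_j$. The relation $g=m_{i+1}\cdots m_j$ contains $(s_i,s_i)$. By G1 it is both $\mathcal R$- and $\mathcal L$-equivalent to $f_i$. So G4 gives $(s_i,s_i)\in f_i=\bar p_ip_i$.

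Choose $z$ with $(s_i,z)\in\bar p_i$ and $(z,s_i)\in p_i$. Both $(s_0,z)$ and $(z,z)$ lie in $p_i\bar p_i=e$. Also $(z,s_k)\in p_im_{i+1}\cdots m_k=m$. Therefore $(s_0,s_k)\in m^\sharp$.

(b) Choose a state $z$, depending only on $x$, $y$ and $m$, with $(x,z)\in e$, $(z,z)\in e$ and $(z,y)\in m$. For all $p,q\in M$ with $(z,z)\in pq$, choose a state $z_{p,q}$ with $(z,z_{p,q})\in p$ and $(z_{p,q},z)\in q$. Let $Z(x,y)$ consist of $x$, $y$ and all states chosen in this way as $m$, $p$ and $q$ vary. This set is finite.

Put $s_0=x$, $s_k=y$, and $s_i=z_{p_i,\bar p_i}$ for $1\le i<k$. Composing through $z$ gives

$$(s_0,s_1)\in ep_1=m_1,\qquad (s_i,s_{i+1})\in\bar p_i\,p_i\,m_{i+1}=m_{i+1}\quad(1\le i<k).$$

(c) Let $d=e\cap\mathrm{Id}$ and $e'=ede$. Then $m^\sharp=e'm$, because $em=m$. The relation $e'e'=edede$ contains $e'$ since $d\subseteq ded$, and is contained in $e'$ since $ed\subseteq e$. So $e'$ is idempotent.

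Suppose that $e'\sim e$. As $e'=ee'$, G1 gives $e'\mathrel{\mathcal R}e$, and G3 gives $e'e=e$. But $e'e=e'$, so $e'=e$ and $m^\sharp=m$. If instead $e'\not\sim e$, then $m^\sharp\preceq e'\prec e\sim m$. ∎

**Example (continued).** On non-goal states, *chop* is the relation $c=\{(x,y):0\le y<x\}\cup\{(0,0)\}$. It is idempotent because the rationals are dense, so composition alone learns nothing from repeated chopping. Its only loop is at $0$, and thus $c^\sharp=\mathbb Q_{\ge0}\times\{0\}$. This expresses that, in a finite instance, enough chops bring the width to zero. ∎

## 4 The Numerical Abstraction

The abstraction summarizes the history as a short stack of relations. Each level of the stack has a numerical variable that measures how long to wait before stabilizing.

### 4.1 Construction

Call a pair $(m,m')$ *settled* if $mm'\sim m$ and $m\not\sim m'$. If a pair is not settled, then either $mm'\prec m$ or the pair is smooth. A stack $(m_1,\ldots,m_k)$, with $m_i$ at *level* $i$, is settled if all its consecutive pairs are.

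**Lemma 6.** *A settled stack has height at most $h=r^2+r+3$.*

*Proof.* For $i<k$ we have $m_i\prec m_{i+1}$. By G1, $m_i=m_im_{i+1}u$ for some $u$. Let $f_i$ be the idempotent power of $m_{i+1}u$. Then $m_i=m_if_i$, so $m_i\preceq f_i\preceq m_{i+1}$. Thus $f_1\prec f_3\prec\cdots$ is a chain of $\lfloor k/2\rfloor$ idempotents.

The maximum length of such a chain in a finite monoid is its *regular $\mathcal D$-length*. Jecker [2021] shows that this is also the largest $L$ for which $(\{1,\ldots,L\},\max)$ embeds in the monoid, and that it equals $(r^2+r+2)/2$ for the Boolean $r\times r$ matrices.

It remains to embed $M$ in these matrices. Map $m$ to the matrix, indexed by basic relations, whose entry $(B,B')$ is $1$ iff $B'\subseteq Bm$. This is a homomorphism because composition distributes over unions. It is injective because $m$ is the union of the relations $\mathrm{Id}_Ym$ over the sorts $Y$. Hence $\lfloor k/2\rfloor\le(r^2+r+2)/2$. ∎

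**Definition 7 (Numerical Abstraction).** The FONDP $P^*$ uses the variables $V=\{X_0,\ldots,X_{h+1}\}$ and has an absorbing goal state $\top$. Each of its other states consists of:

- a *belief* $b$, which is a non-empty union of sorts with a common non-goal observation $obs(b)$;
- a settled stack, possibly empty;
- the set of effects $Inc(X)$ and $Dec(X)$ of the last step.

The initial states are $\top$ and the states with an empty stack, no effects, and a belief of the form $I\cap obs^{-1}(\omega)$.

The applicable actions are those in $A_{obs(b)}$. After action $a$, the environment either moves to $\top$ or picks a non-goal observation $\omega$ for which the *letter*

$$\ell=\{(s,s')\in R_a: s\in b,\ obs(s')=\omega\}\in M$$

is non-empty. In the second case the new belief is the range of $\ell$, and the stack changes as follows.

1. **Push.** Put $\ell$ on top of the stack, with effect $Inc(X_i)$ for its level $i$.
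2. **Merge.** While there are two top entries, $m$ at level $i$ and $m'$ at level $i+1$, that are not settled, replace them by one entry at level $i$:
   - If $mm'\prec m$, the entry is $mm'$ and the effect is $Inc(X_i)$. We call this a *drop*.
   - If the pair is smooth, the environment chooses either to *wait*, with entry $mm'$ and effect $Dec(X_i)$, or to *stabilize*, with entry $(mm')^\sharp$ and effect $Inc(X_i)$.
3. **Restart.** If the product of all entries is the empty relation, clear the stack, with effect $Dec(X_0)$.

Merges move down the stack, so a step has at most one effect on each variable. The trajectory constraint for $P^*$ is

$$C_V=\bigwedge_{X\in V}\big(\Box\Diamond\, Dec(X)\supset\Box\Diamond\, Inc(X)\big).$$

This is the QNP constraint. Waiting and stabilizing are the two outcomes $X_i>0$ and $X_i=0$ of a decrement, where a variable that reaches zero is increased again at once. The variable $X_0$ is never increased, and its reaching zero can be read as reaching the goal.

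For a failure $\rho$ of $P^*$, let $obs(\rho)$ list the observations of its beliefs together with its actions. Call $\rho$ *bounded* if there is an $N$ such that, for each $X\in V$, every stretch of steps without $Inc(X)$ contains at most $N$ steps with $Dec(X)$. In other words, $\rho$ can be executed with variables in a finite range, each increment refilling its variable.

### 4.2 From Abstract to Concrete Failures

**Lemma 8.** *If $\rho$ is a bounded failure of $P^*$, then $obs(\rho)\in\mathrm{Fail}(\mathcal P)$.*

*Proof.* Let $N$ be the bound. Let $\ell_t$ be the letter of step $t\ge1$, and $b_t$ the belief after that step. Each stack entry *covers* a word of consecutive letters: a pushed entry covers its own letter, and a merge concatenates the two words.

Call a set $\mathcal F$ of pairs $(w,m)$, with $w$ a word of letters and $m\in M$, *tame* if it has the following property. For all states $x,y$ there is a finite set $U(x,y)$ such that, whenever $(w,m)\in\mathcal F$ and $(x,y)\in m$, some path for $w$ leads from $x$ to $y$ inside $U(x,y)$.

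The set of pairs $(\ell,\ell)$ is tame. Subsets and finite unions of tame sets are tame. If $\mathcal F$ and $\mathcal F'$ are tame, so are

$$\mathcal F\mathcal F'=\{(ww',mm'):(w,m)\in\mathcal F,\ (w',m')\in\mathcal F'\},$$

$$\mathcal F^\sharp=\{(w_1\cdots w_k,(m_1\cdots m_k)^\sharp):\text{all }(w_j,m_j)\in\mathcal F,\ m_1,\ldots,m_k\text{ smooth}\}.$$

For the first set, choose one midpoint $z$ for each pair $m,m'$ with $(x,y)\in mm'$, and take the union of the corresponding sets $U(x,z)$ and $U'(z,y)$. For the second, apply Lemma 5(b) and take the union of the sets $U(z,z')$ over $z,z'\in Z(x,y)$.

Let $\mathcal E_i$ be the set of pairs (covered word, value) that ever occur at level $i$, including in the middle of a step. We show that $\mathcal E_i$ is tame by downward induction on $i$, starting from $\mathcal E_{h+2}=\emptyset$.

An entry at level $i$ starts as a letter and then absorbs entries from level $i+1$. Its value never rises in $\preceq$, so its $\sim$-class changes fewer than $|M|$ times. Call the period after exactly $j$ changes its *phase $j$*. Over all entries at level $i$, let $\mathcal G_j$ collect the pairs that begin a phase $j$, and $\mathcal H_j$ the pairs that occur during one. The set $\mathcal G_0$ consists of letters and is tame.

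Assume that $\mathcal G_j$ is tame, and put $\mathcal F=\mathcal G_j\cup\mathcal E_{i+1}$. Within a phase there are no drops, and by Lemma 5(c) stabilizations leave the product unchanged. So the value is a plain product $m_1\cdots m_k$ of values from $\mathcal F$, and this sequence is smooth if $k\ge2$.

Cut the sequence after the last stabilization within the phase, or after $m_1$ if there was none. The part before the cut gives a pair in $\mathcal F^\sharp$ or in $\mathcal F$. The later merges all have effect $Dec(X_i)$, with no $Inc(X_i)$ between them, so there are at most $N$ of them. The next phase, if any, begins with a drop or a stabilization. Therefore

$$\mathcal H_j\subseteq\bigcup_{l=0}^{N}(\mathcal F\cup\mathcal F^\sharp)\,\mathcal F^{\,l},\qquad \mathcal G_{j+1}\subseteq\mathcal H_j\mathcal F\cup\mathcal F^\sharp .$$

Both sets are tame. By induction on $j$, so is $\mathcal E_i=\bigcup_{j<|M|}\mathcal H_j$.

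Since $X_0$ is never increased, $\rho$ has at most $N$ restarts. Let $t_0$ be the step of the last one, or $0$ if there is none. For $t>t_0$, the stack after step $t$ covers $w_t=\ell_{t_0+1}\cdots\ell_t$ and has a non-empty product $q_t$. All pairs $(w_t,q_t)$ lie in the tame set $\bigcup_{k=1}^{h}\mathcal E_1\cdots\mathcal E_k$.

Some value $q$ equals $q_t$ for infinitely many $t$. Pick $(x,y)\in q$. Then arbitrarily long prefixes of $\ell_{t_0+1}\ell_{t_0+2}\cdots$ have paths from $x$ inside one finite set. By König's lemma, so does the whole infinite word.

Finally, $x\in b_{t_0}$. Each $b_t$ is the range of $\ell_t$, whose domain lies in $b_{t-1}$, so the path extends backwards to a state in $b_0\subseteq I$. The result is a failure $\tau$ of $D$ that visits finitely many states and has $obs(\tau)=obs(\rho)$. The lemma follows from (1). ∎

### 4.3 From Concrete to Abstract Failures

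Given the actions and observations, the only choices left in $P^*$ are between waiting and stabilizing. A *monitor* is a rule that makes these choices from the history. If $\tau=s_0,a_0,s_1,\ldots$ is a failure of $D$, then by induction $s_t\in b_t$ and $(s_{t-1},s_t)\in\ell_t$. So every monitor turns $obs(\tau)$ into a failure $\rho$ of $P^*$ with $obs(\rho)=obs(\tau)$.

Let $\beta$ map steps to positive integers. The monitor with *budget* $\beta$ keeps an integer counter for each level $i\ge1$. An effect $Inc(X_i)$ at step $t$ sets counter $i$ to $\beta(t)$. At a smooth merge at level $i$, the monitor subtracts one from this counter. It stabilizes if the result is zero, and waits otherwise.

**Lemma 9.** *Let $\tau$ be a failure of $D$ that visits $n$ states, and run the monitor with budget $\beta$ on $obs(\tau)$. If the stack is empty at time $t_0$ and $\beta(t)>n|M|$ for all $t>t_0$, then there is no restart after $t_0$.*

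*Proof.* Call an entry that covers $\ell_{u+1}\cdots\ell_v$ *correct* if it contains $(s_u,s_v)$. We show by induction that all entries formed after $t_0$ are correct. Letters are correct, and so are products of adjacent correct entries.

Consider a stabilization at level $i$. The previous $Inc(X_i)$ took place at some step $t>t_0$, because the entry was pushed after $t_0$. The value of the entry at that moment and the $\beta(t)$ entries absorbed since, including the current one, form a smooth sequence. Its length exceeds $n|M|+1$. Its terms are correct, so $\tau$ provides a path for it that visits at most $n$ states. By Lemma 5(a), the stabilized entry is correct.

Hence the product of the stack at each step $t>t_0$ contains $(s_{t_0},s_t)$, and is not empty. ∎

**Theorem 10 (Exactness).** *For every qualitative class $\mathcal P$,*

$$\mathrm{Fail}(\mathcal P)=\{obs(\rho):\rho\text{ is a bounded failure of }P^*\}.$$

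*Proof.* One inclusion is Lemma 8. For the other, take a failure of $D$ that visits $n$ states, and use the constant budget $n|M|+1$. By Lemma 9 there are no restarts, and the budget bounds the decrements of the other variables. ∎

## 5 Computing General Policies

The budget in the last proof depends on the size of the instance, which a general policy does not know. We therefore let the budget grow with time, and use restarts to undo stabilizations that came too early.

The result allows an additional ω-regular constraint $C$ on actions and observations, such as an LTL assumption about the environment. It is applied to the failures of $P^*$ through $obs$.

**Theorem 11 (Generalization and Completeness).** *Let $\mathcal P$ be a qualitative class and $C$ an ω-regular constraint. Some policy solves $\mathcal P/C$ if and only if some policy solves $P^*/(C_V\wedge C)$. In that case $\mathcal P/C$ is solved by a policy that uses finite memory and $O(r^2)$ counters, whose values at step $t$ are at most $t$.*

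*Proof.* Apply Theorem 1 to $P^*$ and $C_V\wedge C$.

Suppose first that a finite-state policy $\pi$ solves $P^*/(C_V\wedge C)$. Let $\mu$ run the monitor with budget $\beta(t)=t$ and choose the action that $\pi$ prescribes for the resulting history of $P^*$. After a goal, or on a history that is impossible in $D$, it chooses any applicable action.

Assume that $\mu$ generates some $obs(\tau)\in C$, where $\tau$ is a failure of $D$ that visits $n$ states. The monitor then produces a failure $\rho$ of $P^*$ that is generated by $\pi$ and satisfies $C$. The variables $X_i$ with $i\ge1$ satisfy their constraints, because their counters are natural numbers. By Lemma 9, a restart at a step $t_0\ge n|M|$ is the last restart, so $X_0$ satisfies its constraint too. This contradicts the choice of $\pi$. By (1), $\mu$ solves $\mathcal P/C$.

Suppose instead that the environment has a finite-state strategy under which every trajectory of $P^*$ is a failure satisfying $C_V\wedge C$. Let $N$ be the number of pairs consisting of a state of $P^*$ and a memory state of this strategy.

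All these failures are bounded by $N$. Otherwise, some stretch without $Inc(X)$ would contain two $Dec(X)$ steps that start from the same pair. By repeating forever the actions that lead from the first occurrence of this pair to the second, the agent would obtain a trajectory that follows the strategy and violates $C_V$.

Now let $\mu$ be any policy for $\mathcal P$. Play it against the strategy, giving it the observation of the belief at each step. The result is a bounded failure $\rho$. By Lemma 8, $obs(\rho)$ lies in $\mathrm{Fail}(\mathcal P)\cap C$, and it is generated by $\mu$. So no policy solves $\mathcal P/C$. ∎

**Example (continued).** The problem $P^*/C_V$ is solved by "chop until the product of the stack has range $\{0\}$, then push". The environment cannot wait forever at the merges of $c$ with $c$, so it must eventually produce $c^\sharp$. If the push that follows does not reach the goal, its letter has only positive widths in its domain. The product becomes empty and $X_0$ is decreased, which can happen only finitely often. Running this solution with the monitor gives a policy that chops for longer and longer periods between pushes. ∎

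**Theorem 12 (Complexity).** *Deciding whether a qualitative class, given explicitly by its composition table as in Section 2.3, has a general policy is EXPTIME-complete.*

*Proof.* By Lemma 6, $P^*$ has $2^{O(r^3)}$ states. Actions with the same relation $R_a$ are interchangeable, so at most $2^r$ of them matter. Composition, Green's relations and stabilization are computable from the table in time $2^{O(r)}$.

Solving $P^*/C_V$ amounts to solving a Rabin game with one pair for each variable and one for the goal. Rabin games with $v$ vertices and $k$ pairs are solvable in time $(vk)^{O(k)}$ [Emerson and Jutla, 1988]. Here $k=O(r^2)$, so the time is $2^{O(r^5)}$ plus a polynomial in the size of the input.

For hardness, a single finite PONDP forms a qualitative class whose basic relations are the singletons $\{(s,s')\}$. Its table has polynomial size. Deciding whether such a problem is solvable is EXPTIME-hard [Reif, 1984; Chatterjee et al., 2007]. ∎

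A calculus classifies all pairs of states, including those that are many steps apart. Classifying only states and transitions is not enough.

**Theorem 13 (Undecidability without Tables).** *The existence of a general policy is undecidable if the calculus in Definition 3 is replaced by the requirement that the symmetries of the domain have finitely many orbits on states and on transitions.*

*Proof.* Let $G$ be the direct product of two free groups of rank two. Bell and Potapov [2010] prove that it is undecidable, given a finite set $H\subseteq G$, whether some non-empty product of elements of $H$ is the identity.

Take the domain with states $G\cup\{\top\}$, initial states $G$, an absorbing goal $\top$, and one non-goal observation. Its single action leads from $s\in G$ to $\top$ or to any $sg$ with $g\in H$. Left multiplications are symmetries, with finitely many orbits on states and on transitions.

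Let the class consist of all finite restrictions that contain $\top$. The only policy fails on some member iff there is a cycle inside $G$. This happens iff some non-empty product of elements of $H$ is the identity. ∎

## 6 Constraints over the Observation Projection

The example shows that ω-regular constraints over $P^o$ cannot account for all general policies. We now determine what they do account for.

### 6.1 A Canonical Constraint

Call a trajectory of $D$ *recurrent* if it visits some state infinitely often. Let $C_{rec}$ be the set of sequences $obs(\tau)$ with $\tau$ recurrent. Every problem in $\mathcal P$ satisfies $C_{rec}$, since it is finite. Say that *sorts are observable* if non-goal states with the same observation have the same sort.

**Theorem 14 (Effective Completeness).** *Let $\mathcal P$ be a qualitative class.*

1. *$C_{rec}$ is recognized by a Büchi automaton computable in polynomial time.*
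2. *A finite-state policy solves $\mathcal P$ iff it solves $P^o/C_{rec}$.*
3. *If sorts are observable, then $\mathcal P$ has a general policy iff it has a finite-state one, iff $P^o/C_{rec}$ is solvable.*

*Proof.* (1) The automaton first guesses the sort of each state, checking it against $I$, $obs$ and the relations $R_a$. At some point it guesses that the current state $z$, of sort $Y$, will recur. From then on it tracks the basic relation between $z$ and the current state. It starts from $\mathrm{Id}_Y$. On action $a$ it moves from $B$ to a basic relation $B'\subseteq BR_a$ whose range has the next observation. The basic relations inside $\mathrm{Id}$ are accepting.

A recurrent trajectory gives an accepting run. Conversely, take an accepting run. Its first part lifts forwards to a path ending in some state $z$, because the domain of a basic relation is a whole sort. Each segment between two accepting states lifts backwards to a path from $z$ to $z$. Indeed, if $(z,s')\in B'\subseteq BR_a$, there is an $s$ with $(z,s)\in B$ and $(s,s')\in R_a$. Concatenating these paths gives a recurrent trajectory.

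(2) Every sequence in $\mathrm{Fail}(\mathcal P)$ is a failure of $P^o$ in $C_{rec}$, which gives one direction. For the other, suppose that a finite-state policy generates $obs(\tau)$ for a recurrent failure $\tau$ of $D$. Some state of $D$ occurs twice with the same memory state. Repeating the segment between the two occurrences gives a failure that is generated by the policy and visits finitely many states. By (1), the policy does not solve $\mathcal P$.

(3) By part 2 and Theorem 1, it suffices to show that a solvable class has a finite-state solution.

Every belief is now a single sort, so the domain of each stack entry lies in one sort $Y$. Let $m$ be the product at a smooth merge, and $e\mathrel{\mathcal R}m$ its idempotent. The domain of $e$ also lies in $Y$. Hence $e\cap\mathrm{Id}$ is $\emptyset$ or $\mathrm{Id}_Y$, and $m^\sharp$ is $\emptyset$ or $m$.

Use the monitor that stabilizes exactly when $m^\sharp=m$. It needs no counters. Run it on $obs(\tau)$, where $\tau$ is a failure that visits finitely many states. Every entry is the plain product of its letters, so all entries are correct and there are no restarts.

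Suppose that some $X_i$ violates its constraint. From some point on, one entry at level $i$ then undergoes infinitely many smooth merges and waits at each of them. By Lemma 5(a), $m^\sharp$ is eventually non-empty at these merges. It therefore equals $m$, and the monitor would stabilize, a contradiction.

So $C_V$ holds. As in Theorem 11, combining this monitor with a finite-state solution of $P^*/C_V$ gives a general policy, which is now finite-state. ∎

### 6.2 When No Constraints Are Needed

Let $\bar D$ be the finite PONDP whose states are the sorts, with an $a$-transition from $Y$ to $Y'$ when $R_a$ meets $Y\times Y'$. If sorts are observable, $\bar D$ agrees with $P^o$ outside the goal. Call a calculus *order-free* if no non-empty member of $M$ is a strict partial order contained in $Y\times Y$ for a sort $Y$.

**Theorem 15 (Orders and Termination).** *A qualitative class with an order-free calculus has the same solutions as $\bar D$. Conversely, every calculus that is not order-free, once extended with a goal state, supports a solvable qualitative class for which $\bar D$ is unsolvable.*

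*Proof.* Assume that the calculus is order-free. Let $e$ be idempotent and $(x,y)\in e$. Since $e=e^{r+2}$, there is an $e$-path from $x$ to $y$ with $r+1$ intermediate states. Two of them lie in a common sort $Y$. The relation $e\cap(Y\times Y)$ is then a non-empty transitive member of $M$. It cannot be irreflexive, so it contains $\mathrm{Id}_Y$. Hence $(x,y)\in e(e\cap\mathrm{Id})e$. It follows that $m^\sharp=m$ whenever $m^\sharp$ is defined.

Every failure of $\bar D$ lifts to a failure $\tau$ of $D$, because the domain of a basic relation is a whole sort. Run the monitor that always stabilizes on $obs(\tau)$. The entries are plain products, so there are no restarts and no decrements. By Lemma 8, $obs(\tau)\in\mathrm{Fail}(\mathcal P)$. In the other direction, every failure of a member of $\mathcal P$ projects to a failure of $\bar D$.

For the converse, let $L\in M$ be a non-empty strict partial order on a sort $Y$. Add an absorbing goal $\top$ as a new sort, and take $I=Y$. Let the single action lead from $s$ to $\top$ or to any $s'$ with $(s,s')\in L$. The finite restrictions containing $\top$ have no failures, since a failure would be an infinite chain. But $\bar D$ has a loop at $Y$. ∎

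## 7 Discussion

For domains with a finite composition table, both an abstraction and its trajectory constraints can be computed, and together they decide whether a general policy exists. The QNP constraint, which Bonet et al. [2017] use for one family of numerical problems, accounts for the global structure of all these classes. The states of the abstraction must be richer than observations, and its variables are counters that the policy maintains.

QNPs are due to Srivastava et al. [2011]. Bonet and Geffner [2020] settle their complexity and correct the 2017 translation into FOND planning, which we do not use. Abstractions into QNPs usually start from given features and need not be complete [Bonet and Geffner, 2018]. Dong et al. [2025] compute sound and complete abstractions for domains with baggable types, but their target model has exact increments and is undecidable. Hu and De Giacomo [2011] give decision procedures for finite classes and for one-dimensional problems.

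The closest results we know treat one structure at a time and let the controller see the type of each transition. Bertrand et al. [2019] control arbitrarily large finite populations, which correspond to our sets of objects. Exibard et al. [2021] solve one-sided games with order constraints over the natural numbers, building on Segoufin and Toruńczyk [2011]. Both replace a non-regular feasibility condition by an ω-regular one, and finite memory suffices in both. Theorem 14 establishes this phenomenon for the finite instances of every calculus, as soon as sorts are observable. Theorem 11 also covers hidden sorts, where it can fail. Bojańczyk et al. [2013] use amalgamation classes to verify finite runs of systems with pointers into a database.

Several of our tools come from automata theory. Stabilization of monoid elements was developed for limitedness problems [Simon, 1994; Kirsten, 2005] and axiomatized by Colcombet [2009], whose history-deterministic automata are the model for our monitors. Stacks ordered by Green's relations appear in algebraic determinization [Colcombet, 2011]. The pumping of a finite-state strategy in Theorem 11 follows Colcombet and Löding [2008] and Bojańczyk [2015]. What we add is that $e(e\cap\mathrm{Id})m$ captures finiteness in an arbitrary calculus, and that this yields one policy for all instance sizes from an abstraction of exponential size.

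The results have limits. Our complexity bound is in terms of the table, which can be exponential in the number of numerical variables or pointers, and doubly exponential in the number of unary predicates. Exact increments by one, and actions that change exactly one of unboundedly many objects, can in general only be over-approximated in this framework. We also consider only constraints on actions and observations, so fairness assumptions on hidden transitions are not covered.
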